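\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mbO}{\mathbb{O}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\pD}{\overline{D}}
\newcommand{\sD}{\widetilde{D}}
\newcommand{\pQ}{\overline{Q}}
\newcommand{\sQ}{\widetilde{Q}}
\newcommand{\GPO}{\mathrm{GPO}}
\newcommand{\GPC}{\mathrm{GPC}}
\newcommand{\TO}{\mathrm{TO}}
\newcommand{\dm}[1]{|#1\rangle\langle#1|}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}\,---\,\ignorespaces}

\begin{document}

\title{Reliability of work extraction from a single-copy change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When work is drawn from many copies of a finite-dimensional quantum state at a rate below its free energy, the probability of failure can be made exponentially small. Watanabe, Regula, Tomamichel, and Takagi found that the best exponent is determined by the Petz R\'enyi divergence for Gibbs-preserving operations and by the sandwiched R\'enyi divergence for thermal operations. Their derivation rests on the quantum Hoeffding bound, on large deviations of correlated states, and on the equality case of the Araki--Lieb--Thirring inequality. Here, we give a short proof that assumes only textbook inequalities. We observe that a measurement commuting with the Hamiltonian obeys a whole family of Nussbaum--Szko{\l}a bounds, each involving independent classical samples, and that this family contains the sandwiched divergence of every order. One change of measure then gives the converse for both classes of operations. We obtain each exponent formula at all positive rates except one threshold rate, where the formula can fail and the exponent is infinite. We also recover the strict gap for states with energetic coherence, at rates between the thermal threshold and the free energy, as well as the strong converse exponent.
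\end{abstract}

\maketitle

\head{Introduction.}
The work that can be extracted per copy of a quantum state is set by its free energy, both for thermal operations and for the larger class of Gibbs-preserving operations~\cite{Brandao,WangWilde,Gour}. Watanabe, Regula, Tomamichel, and Takagi~\cite{WRTT} recently showed that the two classes nevertheless differ in how quickly the error vanishes. Their main theorem expresses the two error exponents through the Petz and the sandwiched R\'enyi divergence, and concludes that energetic coherence opens a gap between them. The Gibbs-preserving case was also treated in Ref.~\cite{ZhangFang}.

The proof in Ref.~\cite{WRTT} combines several substantial results. Work extraction is first reduced to hypothesis testing, using the equivalence of the two classes for classical systems~\cite{HO,Shiraishi}. The Gibbs-preserving exponent is then the quantum Hoeffding bound~\cite{Hayashi,Nagaoka,ANSV}. For thermal operations, one has to test the state obtained by dephasing all copies in their total energy, and this state is correlated. Its exponent is found by regularizing its R\'enyi divergences~\cite{HT}, invoking the differentiability of the limit~\cite{MO2}, and applying a large deviation theorem of G\"artner--Ellis type~\cite{HMO}. The gap finally comes from the equality condition of the Araki--Lieb--Thirring inequality~\cite{FS}. The closest earlier analyses of dephased and composite testing also go through regularized divergences~\cite{LB,HF}, and subsequent studies of work extraction take the general formulas as an input~\cite{Zeng,KR}.

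In this work, we prove the theorem without assuming any of these results. The main idea is to leave the state alone and use the symmetry of the measurement. A measurement that commutes with the thermal state lets powers of that state pass through it, and this frees a parameter in the construction of Nussbaum and Szko{\l}a~\cite{NS}. One value of the parameter gives the Petz divergence and another gives the sandwiched divergence, exactly and on a single copy. Both converses thereby become the same estimate on a sum of independent random variables, and the right R\'enyi order is located by continuity alone.

The other steps are also short. A dimension count builds the required thermal operation, a known three-line trace inequality gives achievability, and a sum of squares gives the gap. All proofs are in the Appendices.

\head{Thermodynamic setting.}
Let $H$ be a Hamiltonian in dimension $d<\infty$, and let $\tau=e^{-\beta H}/\Tr e^{-\beta H}$ with $0<\beta<\infty$. The input state $\rho$ is arbitrary and need not have full rank. Copies do not interact, and logarithms are natural.

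A \emph{thermal operation} (TO) attaches a bath in its thermal state, applies a unitary commuting with the total Hamiltonian, and traces out a subsystem; limits of such channels are included. A \emph{Gibbs-preserving operation} (GPO) is any channel that sends the thermal state of its input to that of its output. Those that also commute with time evolution form the \emph{covariant} class GPC. The definitions give $\TO\subset\GPC\subset\GPO$.

As in Ref.~\cite{WRTT}, an amount $w=\beta W>0$ of work is stored in the level $|1\rangle$ of a qubit battery with thermal state $\mu_w=(1-e^{-w})\dm{0}+e^{-w}\dm{1}$. The least error attainable with a class $\mbO$ is
\begin{equation}
\mE_\mbO(\rho;w):=1-\sup_{\Lambda\in\mbO}\langle1|\Lambda(\rho\otimes\mu_w)|1\rangle .
\end{equation}

\head{Hypothesis testing with a symmetry.}
A \emph{test} is an operator $0\le M\le I$. For an order $\alpha>0$ and a real number $g$, we write throughout
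\begin{equation}
s:=\frac{1-\alpha}{\alpha},\qquad A_g:=\tau^{g/2}\rho\,\tau^{g/2}.
\end{equation}
The Petz~\cite{Petz} and sandwiched~\cite{ML,WWY} R\'enyi divergences of $\rho$ from $\tau$ are $\pD_\alpha=\frac{1}{\alpha-1}\log\pQ_\alpha$ and $\sD_\alpha=\frac{1}{\alpha-1}\log\sQ_\alpha$, where
\begin{equation}
\pQ_\alpha:=\Tr[\rho^\alpha\tau^{1-\alpha}],\qquad \sQ_\alpha:=\Tr[A_s^\alpha].
\end{equation}
Both are additive over copies. We denote their infima over $0<\alpha<1$ by $\pD_0$ and $\sD_0$, and the relative entropy by $D(\rho\|\tau)=\Tr[\rho(\log\rho-\log\tau)]$.

Choose orthonormal eigenbases, $A_g=\sum_ia_i\dm{e_i}$ and $\tau=\sum_jt_j\dm{f_j}$, and define the \emph{weighted Nussbaum--Szko{\l}a distributions}
\begin{equation}\label{eq:pq}
\begin{aligned}
p(i,j)&:=a_i\,t_j^{-g}\,|\langle e_i|f_j\rangle|^2,\\
q(i,j)&:=t_j\,|\langle e_i|f_j\rangle|^2 .
\end{aligned}
\end{equation}
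They are normalized because $\Tr[A_g\tau^{-g}]=\Tr\tau=1$. Moreover, $\sum p^\alpha q^{1-\alpha}=\Tr[A_g^\alpha\tau^{1-\alpha-g\alpha}]$, so that
\begin{equation}\label{eq:moment}
\sum p^\alpha q^{1-\alpha}=
\begin{cases}
\pQ_\alpha&\text{if }g=0,\\
\sQ_\alpha&\text{if }g=s.
\end{cases}
\end{equation}
The following lemma says that a symmetric test cannot do much better than a classical test between the product distributions $p^n$ and $q^n$, whatever the value of $g$.

\begin{lem}\label{lem:NS}
Let $M$ be a test on $n$ copies and let $\lambda>0$. If $g=0$ or $[M,\tau^{\otimes n}]=0$, then
\begin{multline}\label{eq:NS}
\Tr[\rho^{\otimes n}(I-M)]+\lambda\Tr[\tau^{\otimes n}M]\\
\ge\frac12\sum\min\{p^n,\lambda q^n\}.
\end{multline}
\end{lem}

The case $g=0$ is the bound of Refs.~\cite{NS,Nagaoka}. The extension to $g\ne0$, which we have not seen elsewhere, costs one commutation in their proof. It is what removes correlated states from the converse.

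\head{One-shot bounds on work extraction.}
We next pass between operations and tests.

\begin{pro}\label{pro:tests}
(a) For every $\Lambda\in\GPO$ there is a test $M$ with $\langle1|\Lambda(\rho\otimes\mu_w)|1\rangle=\Tr[\rho M]$ and $\Tr[\tau M]=e^{-w}$. If $\Lambda\in\GPC$, then also $[M,\tau]=0$.

(b) Let $\Pi$ be a projector and let $0<c\le1$ satisfy $c\Tr[\tau\Pi]\le e^{-w}$. Then $1-\mE_\GPO(\rho;w)\ge c\Tr[\rho\Pi]$. If $[\Pi,\tau]=0$, the same bound holds for $\TO$.
\end{pro}

This correspondence is known~\cite{WangWilde,Gour,WRTT}, and only its last claim takes any work. We use a bath made of many thermal copies, an idea going back to Ref.~\cite{Janzing}. Since only a single projector has to be implemented, comparing two ranks is enough.

Suitable projectors give the achievability bounds.

\begin{pro}\label{pro:direct}
Let $v$ be the number of distinct eigenvalues of $\tau$. For $0<\alpha<1$,
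\begin{equation}\label{eq:direct}
\begin{aligned}
\mE_\GPO(\rho;w)&\le e^{s(w-\pD_\alpha)},\\
\mE_\TO(\rho;w)&\le v^{1+s}\,e^{s(w-\sD_\alpha)}.
\end{aligned}
\end{equation}
\end{pro}

The first bound is Hayashi's application~\cite{Hayashi} of the inequality of Audenaert \emph{et al.}~\cite{Audenaert}. The second uses a dephased test, as in Ref.~\cite{OH}.

\head{The two error exponents.}
Call a sequence $w_n>0$ \emph{admissible} for the rate $r$ if $\liminf_n w_n/n\ge r$. The error exponent is
\begin{equation}\label{eq:B}
B_\mbO(\rho;r):=\sup\,\liminf_{n\to\infty}-\frac1n\log\mE_\mbO(\rho^{\otimes n};w_n),
\end{equation}
with the supremum over admissible sequences. We take $r>0$, since otherwise $w_n$ may be chosen so small that doing nothing has arbitrarily small error. The following is the main theorem of Ref.~\cite{WRTT} (Theorem~2 there).

\begin{thm}\label{thm:main}
Let $\rho$ be a state of a finite-dimensional system and let $r>0$.

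(i) If $r\ne\pD_0$, then
\begin{equation}\label{eq:BGPO}
B_\GPO(\rho;r)=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\big(r-\pD_\alpha\big).
\end{equation}
If $r\ne\sD_0$, then for $\mbO\in\{\TO,\GPC\}$
\begin{equation}\label{eq:BTO}
B_\mbO(\rho;r)=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\big(r-\sD_\alpha\big).
\end{equation}
Each exponent is infinite at and below its excluded rate.

(ii) If $[\rho,\tau]\ne0$ and $\sD_0<r<D(\rho\|\tau)$, then $B_\GPO(\rho;r)>B_\TO(\rho;r)$.
\end{thm}

The conditions involving $\pD_0$ and $\sD_0$ are not written in the original statement, but they cannot be dropped. For an energy eigenstate with thermal weight $t<1$, all the divergences equal $-\log t$. At $r=-\log t$ the two suprema therefore vanish, whereas Proposition~\ref{pro:tests} with $\Pi=\rho^{\otimes n}$ gives zero error. Likewise, there is no gap for $r\le\sD_0$, where both exponents are infinite. For commuting $\rho$ and $\tau$ the two divergences agree, and so do the exponents.

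To prove the converse, we tilt the pair~\eqref{eq:pq} to $\pi\propto p^\alpha q^{1-\alpha}$ and adjust $\alpha$ until $D(\pi\|q)=r$. In the thermal case the pair itself moves with $\alpha$, which is harmless because Lemma~\ref{lem:NS} holds for every $g$. There, $D(\pi\|q)$ is the relative entropy of the escort state $A_s^\alpha/\sQ_\alpha$ from $\tau$. Kibe and Roy~\cite{KR} used this quantity to identify the optimal order in Eq.~\eqref{eq:BTO}; here it serves to prove the formula.

The same argument shows that the supremum in Eq.~\eqref{eq:BTO} is attained for the rates in (ii). The gap then follows from a known fact~\cite{FS}, which we prove by completing a square.

\begin{pro}\label{pro:strict}
If $[\rho,\tau]\ne0$, then $\sD_\alpha<\pD_\alpha$ for all $0<\alpha<1$.
\end{pro}

\head{Extraction above the free energy.}
The appendix version of the theorem in Ref.~\cite{WRTT} also gives the strong converse exponent
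\begin{equation*}
B^*_\mbO(\rho;r):=\inf\,\limsup_{n\to\infty}-\frac1n\log\big(1-\mE_\mbO(\rho^{\otimes n};w_n)\big),
\end{equation*}
where the infimum is over admissible sequences. It is deduced there from theorems of Mosonyi and Ogawa~\cite{MO1,MO2}. Our change of measure, taken at $\alpha\ge1$, yields it directly.

\begin{thm}\label{thm:sc}
For every state $\rho$ of a finite-dimensional system, every $r>0$, and $\mbO\in\{\TO,\GPC,\GPO\}$,
\begin{equation}
B^*_\mbO(\rho;r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-\sD_\alpha\big).
\end{equation}
\end{thm}

\head{Discussion.}
We derived the error and strong converse exponents of work extraction from one family of classical distributions defined on a single copy. The derivation also accounts for the two divergences. A general test is subject to the bound~\eqref{eq:NS} at $g=0$, while a covariant test is subject to it at every $g$. Data processing for the sandwiched divergence is never used, so its failure for $\alpha<1/2$ needs no separate treatment.

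We have not revisited the zero-rate exponent or the results on general resource theories in Ref.~\cite{WRTT}. It would be interesting to know whether weighted distributions also shorten the analysis of composite problems such as that of Ref.~\cite{HF}.

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\bf Appendices}
\end{center}

\section{Preliminaries}

Apart from the scalar inequalities of Jensen and Chebyshev, we use two textbook facts about matrices $X,Y\ge0$~\cite{Bhatia}. The first is the L\"owner--Heinz inequality: $X\le Y$ implies $X^\alpha\le Y^\alpha$ for $0<\alpha<1$. The second, needed only for Theorem~\ref{thm:sc}, is H\"older's inequality: $\Tr[XY]\le(\Tr X^\alpha)^{1/\alpha}(\Tr Y^{1/u})^u$ for $\alpha>1$ and $u=1-1/\alpha$.

We write $\{X>Y\}$ for the spectral projector of $X-Y$ onto its positive eigenvalues. An eigenvalue of $\tau^{\otimes n}$ is fixed by how often each $t_j$ occurs in it, so the number $v_n$ of distinct eigenvalues is at most $(n+1)^d$.

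\section{One-shot bounds}

\subsection{Weighted Nussbaum--Szko{\l}a bound (Proof of Lemma~\ref{lem:NS})}

\begin{proof}
With product eigenbases, Eq.~\eqref{eq:pq} assigns the pair $(p^n,q^n)$ to $(\rho^{\otimes n},\tau^{\otimes n})$, so we may take $n=1$. Put $N=I-M$. Under either hypothesis, $N$ commutes with $\tau^{-g/2}$. Since $\rho=\tau^{-g/2}A_g\tau^{-g/2}$, we have
\begin{equation}
\begin{aligned}
\Tr[\rho N]&\ge\Tr[\rho N^2]=\Tr[A_gN\tau^{-g}N]=\sum_{i,j}a_it_j^{-g}\,|\langle e_i|N|f_j\rangle|^2,\\
\Tr[\tau M]&\ge\Tr[\tau M^2]=\sum_{i,j}t_j\,|\langle e_i|M|f_j\rangle|^2 .
\end{aligned}
\end{equation}
The two matrix elements add up to $\langle e_i|f_j\rangle$, so their squared moduli add up to at least $\frac12|\langle e_i|f_j\rangle|^2$. Adding $\lambda$ times the second line to the first gives Eq.~\eqref{eq:NS}.
\end{proof}

\subsection{Operations and tests (Proof of Proposition~\ref{pro:tests})}

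\begin{proof}
(a) Define the test $M$ by $\Tr[XM]=\langle1|\Lambda(X\otimes\mu_w)|1\rangle$ for all $X$. Gibbs preservation gives $\Tr[\tau M]=e^{-w}$. If $\Lambda$ is covariant, then $\Tr[XM]$ does not change when $X$ evolves in time, because $\mu_w$ and $\dm1$ are stationary. Hence $M$ commutes with $H$ and with $\tau$.

(b) Choose $\theta\in[0,1]$ so that $M=(1-\theta)c\Pi+\theta I\ge c\Pi$ satisfies $\Tr[\tau M]=e^{-w}$. Measure $\{M,I-M\}$ and reset the battery to $|1\rangle$ or $|0\rangle$ accordingly. This channel is Gibbs-preserving and succeeds with probability at least $c\Tr[\rho\Pi]$.

Now let $[\Pi,\tau]=0$, and suppose first that $c=1$ and $\Tr[\tau\Pi]<e^{-w}$. Take as the bath $k-1$ thermal copies of the system and the battery. Let $\Pi_l$ and $\Gamma_l$ denote $\Pi$ on the $l$th system and $\dm1$ on the $l$th battery, with $l=1$ labeling the input. These projectors commute with one another and with the total Hamiltonian $H_{\rm tot}$. Put $K=\sum_l\Pi_l$ and $K'=\sum_l\Gamma_l$.

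Let $V$ be a joint eigenspace of $H_{\rm tot}$, $K$, and $K'$, on which $K=\kappa$ and $K'=\kappa'$. Permuting the copies preserves $V$, so all the $\Pi_l$ have the same trace on $V$, and so do all the $\Gamma_l$. Therefore
\begin{equation}
\operatorname{rank}\Pi_1|_V=\frac{\kappa}{k}\dim V,\qquad
\operatorname{rank}\Gamma_1|_V=\frac{\kappa'}{k}\dim V .
\end{equation}
If $\kappa\le\kappa'$, choose a unitary on $V$ that maps the range of $\Pi_1|_V$ into that of $\Gamma_1|_V$. Otherwise choose the identity. The direct sum $U$ of these unitaries commutes with $H_{\rm tot}$ and satisfies
\begin{equation}
U^\dagger\Gamma_1U\ge\Pi_1-\{K>K'\}.
\end{equation}
In the initial product state, $K/k\to\Tr[\tau\Pi]$ and $K'/k\to e^{-w}$ in probability as $k\to\infty$, by Chebyshev's inequality. The probability of $K>K'$ thus vanishes. Applying $U$ and keeping only the first battery is a thermal operation with success probability at least $\Tr[\rho\Pi]-o(1)$.

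In general, attach a thermal qubit whose level $|1\rangle$ has population $c'\in(0,c)$. The projector $\Pi\otimes\dm1$ has thermal weight $c'\Tr[\tau\Pi]<e^{-w}$, so the case just treated gives $1-\mE_\TO(\rho;w)\ge c'\Tr[\rho\Pi]$. Let $c'\to c$.
\end{proof}

\subsection{Achievability (Proof of Proposition~\ref{pro:direct})}

\begin{proof}
We start with the inequality of Ref.~\cite{Audenaert}, following Ozawa's proof as reported in Ref.~\cite{JOPS}. For $X,Y\ge0$, put $\Pi=\{X>Y\}$ and $T=Y+(X-Y)\Pi$. Then $T\ge X$ and $T\ge Y$, and the L\"owner--Heinz inequality gives
\begin{equation}
\begin{aligned}
\Tr X-\Tr[X^\alpha Y^{1-\alpha}]
&\le\Tr[X^\alpha(T^{1-\alpha}-Y^{1-\alpha})]\\
&\le\Tr[T^\alpha(T^{1-\alpha}-Y^{1-\alpha})]\\
&\le\Tr T-\Tr Y=\Tr[(X-Y)\Pi].
\end{aligned}
\end{equation}
That is, $\Tr[X(I-\Pi)]+\Tr[Y\Pi]\le\Tr[X^\alpha Y^{1-\alpha}]$. For a state $X$, take $Y=\lambda\tau$ with $\lambda^\alpha=e^w\Tr[X^\alpha\tau^{1-\alpha}]$. Bounding each of the two terms separately, we get
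\begin{equation}\label{eq:proj}
\Tr[\tau\Pi]\le e^{-w},\qquad
\Tr[X(I-\Pi)]\le e^{sw}\big(\Tr[X^\alpha\tau^{1-\alpha}]\big)^{1/\alpha}.
\end{equation}
Since $\pQ_\alpha^{1/\alpha}=e^{-s\pD_\alpha}$, the choice $X=\rho$ and Proposition~\ref{pro:tests}(b) give the first bound.

For the second, take $X=\sum_tE_t\rho E_t$, where $E_t$ projects onto the eigenspace of $\tau$ with eigenvalue $t$. Then $\Pi$ commutes with $\tau$, and so $\Tr[X\Pi]=\Tr[\rho\Pi]$. Furthermore,
\begin{equation}
\Tr[X^\alpha\tau^{1-\alpha}]=\sum_t\Tr[(E_tA_sE_t)^\alpha]\le v\,\sQ_\alpha ,
\end{equation}
because $E_tA_sE_t$ has the same eigenvalues as $A_s^{1/2}E_tA_s^{1/2}\le A_s$. Insert this in Eq.~\eqref{eq:proj}, note that $1/\alpha=1+s$, and apply Proposition~\ref{pro:tests}(b).
\end{proof}

\section{Exponents of work extraction}

\subsection{The change of measure}\label{app:tilt}

We treat two cases together. In the \emph{Petz case}, $g=0$ and $(Q_\alpha,D_\alpha)=(\pQ_\alpha,\pD_\alpha)$. In the \emph{sandwiched case}, $g=s$ and $(Q_\alpha,D_\alpha)=(\sQ_\alpha,\sD_\alpha)$. The function
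\begin{equation}
F(\alpha):=-\frac1\alpha\log Q_\alpha-sr
\end{equation}
is continuous on $(0,\infty)$, vanishes at $\alpha=1$, and equals $\frac{\alpha-1}{\alpha}(r-D_\alpha)$ elsewhere.

We apply the usual tilting of classical hypothesis testing~\cite{Blahut} to the pair~\eqref{eq:pq}. On the support of $p$, where $q$ is also positive, define
\begin{equation}
\pi:=\frac{p^\alpha q^{1-\alpha}}{Q_\alpha},\qquad
\ell:=\mbE_\pi\log\frac pq,\qquad
R=R(\alpha):=D(\pi\|q)=\alpha\ell-\log Q_\alpha .
\end{equation}
By Eq.~\eqref{eq:moment}, $\pi$ is a probability distribution, so $R\ge0$. Solving the last relation for $\ell$ gives
\begin{equation}\label{eq:identity}
0\le D(\pi\|p)=R-\ell=F(\alpha)+s(r-R).
\end{equation}
Under $\pi^n$, the variable $Z_n:=\log(p^n/q^n)-n\ell$ is a sum of $n$ independent, identically distributed, bounded terms of mean zero. Hence $\mbE Z_n^2=O(n)$ for fixed $\alpha$. On the support of $p^n$, the definition of $\pi$ reads
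\begin{equation}\label{eq:change}
p^n=\pi^n\,e^{n(\ell-R)+(1-\alpha)Z_n},\qquad q^n=\pi^n\,e^{-nR-\alpha Z_n}.
\end{equation}

Finally, \emph{$R$ is continuous on $(0,\infty)$ and $R(1)=D(\rho\|\tau)$}. In the sandwiched case, $\pi(i,j)=a_i^\alpha|\langle e_i|f_j\rangle|^2/\sQ_\alpha$, and so
\begin{equation}
R(\alpha)=\sum_{i,j}\pi(i,j)\log\frac{a_i^\alpha}{\sQ_\alpha t_j}=D\big(A_s^\alpha/\sQ_\alpha\,\big\|\,\tau\big).
\end{equation}
This does not depend on the eigenbases, and it is continuous in $\alpha$ because $A_s^\alpha$ is continuous and $\tau>0$. In the Petz case, continuity holds because $p$ and $q$ do not depend on $\alpha$. The two cases coincide at $\alpha=1$, where $A_s=\rho$.

\subsection{Error exponents (Proof of Theorem~\ref{thm:main}(i))}

\begin{proof}
We use the Petz case for $\mbO=\GPO$ and the sandwiched case for $\mbO\in\{\TO,\GPC\}$, and write $B=B_\mbO(\rho;r)$.

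\emph{Achievability.} For $0<\alpha<1$, Proposition~\ref{pro:direct} gives
\begin{equation}
\mE_\mbO(\rho^{\otimes n};w_n)\le v_n\big(v_n\,e^{w_n-nD_\alpha}\big)^s .
\end{equation}
Taking $w_n=nr$ shows that $B\ge\sup_{0<\alpha<1}F(\alpha)$. If $r\le D_0$, take instead $w_n=nr-\sqrt n$ for large $n$. The bracket is then at most $v_ne^{-\sqrt n}<1$ for every $\alpha$, and letting $s\to\infty$ shows that the error is zero. Thus $B=\infty$ for $r\le D_0$. For $r<D_0$ this agrees with the formula, since $F(\alpha)\ge s(D_0-r)$ is unbounded.

\emph{Converse.} Let $r>D_0$ and $0<\alpha<1$. Proposition~\ref{pro:tests}(a), Lemma~\ref{lem:NS} with $\lambda=e^{n\ell}$, and Eq.~\eqref{eq:change} give
\begin{equation}
\mE_\mbO(\rho^{\otimes n};w_n)+e^{n\ell-w_n}
\ge\frac12\,e^{n(\ell-R)}\,\mbE_{\pi^n}e^{-|Z_n|}
\ge\frac12\,e^{n(\ell-R)-O(\sqrt n)},
\end{equation}
where the last step is Jensen's inequality with $\mbE|Z_n|=O(\sqrt n)$. If $R<r$ and $w_n$ is admissible, the term $e^{n\ell-w_n}$ is negligible compared with the right-hand side. Hence $B\le R-\ell$, which by Eq.~\eqref{eq:identity} means that
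\begin{equation}\label{eq:converse}
B\le F(\alpha)+s\big(r-R(\alpha)\big)\quad\text{for all }\alpha\in J:=\{\alpha\in(0,1):R(\alpha)<r\}.
\end{equation}
Equation~\eqref{eq:identity} also says that $s(D_\alpha-R)\ge0$. So $R(\alpha)\le D_\alpha$, and $J$ is nonempty because $r>D_0$.

Let $\alpha$ tend to $\alpha_*:=\sup J$ within $J$. Either $\alpha_*=1$, and then $s\to0$, or $\alpha_*<1$, and then $R(\alpha_*)=r$ by continuity. In both cases the last term of Eq.~\eqref{eq:converse} vanishes in the limit, so $B\le F(\alpha_*)$. Together with achievability and the continuity of $F$, this proves
\begin{equation}\label{eq:attained}
B=F(\alpha_*)=\sup_{0<\alpha<1}F(\alpha).
\end{equation}
\end{proof}

\subsection{Strict separation (Proofs of Proposition~\ref{pro:strict} and Theorem~\ref{thm:main}(ii))}

We complete a square for the map $G\mapsto XG+GY$, a device familiar from the study of monotone metrics~\cite{LR}.

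\begin{proof}[Proof of Proposition~\ref{pro:strict}]
Let $X=\sum_ix_i\dm{e_i}\ge0$ and $Y=\sum_jy_j\dm{f_j}>0$ be noncommuting, and put $\gamma_{ij}=|\langle e_i|f_j\rangle|^2$. Let $G=(X+Y)^{-1}$ and $G_{ij}=\langle e_i|G|f_j\rangle$. Both $\sum_{i,j}(x_i+y_j)|G_{ij}|^2=\Tr[(X+Y)G^2]$ and $\sum_{i,j}\langle f_j|e_i\rangle G_{ij}$ are equal to $\Tr G$. Therefore
\begin{equation}
\sum_{i,j}\frac{\gamma_{ij}}{x_i+y_j}-\Tr[(X+Y)^{-1}]
=\sum_{i,j}\frac{\big|(x_i+y_j)G_{ij}-\langle e_i|f_j\rangle\big|^2}{x_i+y_j}>0 .
\end{equation}
The sum is positive because the numbers being squared are the matrix elements of $XG+GY-I=[G,Y]\ne0$. Replace $Y$ by $Y+zI$ and integrate over $z\in(0,\infty)$. The boundary term at infinity vanishes since $\sum_{i,j}\gamma_{ij}=d$, and we obtain
\begin{equation}
\log\det(X+Y)>\sum_{i,j}\gamma_{ij}\log(x_i+y_j).
\end{equation}
Now take $X=z\rho$ with $z>0$ and $Y=\tau^{-s}$, and subtract $\log\det Y=\sum_{i,j}\gamma_{ij}\log y_j$. Writing $\rho_i$ for the eigenvalues of $\rho$, we find
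\begin{equation}\label{eq:logdet}
\Tr\log(I+zA_s)>\sum_{i,j}\gamma_{ij}\log(1+z\rho_it_j^s).
\end{equation}
By rescaling, $\int_0^\infty\log(1+zx)\,z^{-1-\alpha}dz=C_\alpha x^\alpha$ for $x\ge0$, and $0<C_\alpha<\infty$ for $0<\alpha<1$. Integrating Eq.~\eqref{eq:logdet} against $z^{-1-\alpha}dz$ thus gives $\sQ_\alpha>\sum_{i,j}\gamma_{ij}\rho_i^\alpha t_j^{1-\alpha}=\pQ_\alpha$, that is, $\sD_\alpha<\pD_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $r>\sD_0$, Eq.~\eqref{eq:attained} holds in the sandwiched case. Since $R(1)=D(\rho\|\tau)>r$, we have $\alpha_*<1$. Propositions~\ref{pro:strict} and~\ref{pro:direct} then give
\begin{equation}
B_\TO(\rho;r)=\frac{1-\alpha_*}{\alpha_*}\big(\sD_{\alpha_*}-r\big)<\frac{1-\alpha_*}{\alpha_*}\big(\pD_{\alpha_*}-r\big)\le B_\GPO(\rho;r).
\end{equation}
\end{proof}

\subsection{Strong converse exponent (Proof of Theorem~\ref{thm:sc})}

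\begin{proof}
We use the sandwiched case of Appendix~\ref{app:tilt}. As $B^*_\GPO\le B^*_\GPC\le B^*_\TO$, it suffices to bound the first from below and the last from above.

\emph{Converse.} Let $\alpha>1$ and $u=-s\in(0,1)$. For any test $M$, H\"older's inequality gives the standard estimate
\begin{equation}
\Tr[\rho M]=\Tr[A_s\,\tau^{u/2}M\tau^{u/2}]
\le\sQ_\alpha^{1/\alpha}\Big(\Tr\big[(M^{1/2}\tau^uM^{1/2})^{1/u}\big]\Big)^u
\le\sQ_\alpha^{1/\alpha}\big(\Tr[\tau M]\big)^u .
\end{equation}
Here we used that $\tau^{u/2}M\tau^{u/2}$ and $M^{1/2}\tau^uM^{1/2}$ have the same eigenvalues. For the last step, let $\phi$ run over an orthonormal eigenbasis of the latter and put $\psi=M^{1/2}\phi$. Since $\|\psi\|\le1$, Jensen's inequality gives $\langle\psi|\tau^u|\psi\rangle^{1/u}\le\langle\psi|\tau|\psi\rangle$, and we sum over $\phi$. By Proposition~\ref{pro:tests}(a), it follows that $1-\mE_\GPO(\rho^{\otimes n};w_n)\le e^{-u(w_n-n\sD_\alpha)}$. Hence $B^*_\GPO(\rho;r)\ge F(\alpha)$.

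\emph{Achievability.} Let $\alpha\ge1$ satisfy $R(\alpha)<r$. Write $A=A_s^{\otimes n}$, let $E_t$ be the spectral projectors of $\tau^{\otimes n}$, and set $\lambda=e^{n\ell-n^{2/3}}$. In the spirit of Li's test~\cite{Li}, put $P_t=\{A>\lambda t^{1/\alpha}I\}$ and let $\Pi_t\le E_t$ project onto the range of $E_tP_t$. Then $\Pi=\sum_t\Pi_t$ is a projector commuting with $\tau^{\otimes n}$. From $\Tr\Pi_t\le\Tr P_t\le\Tr[A^\alpha]/(\lambda^\alpha t)$ we get
\begin{equation}
\Tr[\tau^{\otimes n}\Pi]\le v_n\lambda^{-\alpha}\sQ_\alpha^n=v_n\,e^{-nR+\alpha n^{2/3}}.
\end{equation}
From $A\ge AP_t$ and $P_t\Pi_t=P_tE_t$ we get
\begin{equation}
\Tr[\rho^{\otimes n}\Pi]=\sum_tt^{-s}\Tr[A\Pi_t]\ge\sum_tt^{-s}\Tr[AP_tE_t]=\sum_{p^n>\lambda q^n}p^n\ge e^{n(\ell-R)-o(n)} .
\end{equation}
The last step restricts the sum to $|Z_n|<n^{2/3}$ and uses Eq.~\eqref{eq:change}; this event has $\pi^n$-probability tending to one by Chebyshev's inequality. Proposition~\ref{pro:tests}(b) with $w_n=nr$ and $c=v_n^{-1}e^{-n(r-R)-\alpha n^{2/3}}$ now gives a success probability of at least $e^{-n(r-\ell)-o(n)}$. By Eq.~\eqref{eq:identity},
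\begin{equation}\label{eq:scbound}
B^*_\TO(\rho;r)\le r-\ell=F(\alpha)+\frac{r-R(\alpha)}{\alpha}\quad\text{for all }\alpha\in J':=\{\alpha\ge1:R(\alpha)<r\}.
\end{equation}

If $r>D(\rho\|\tau)$, then $1\in J'$. Let $\alpha$ tend to $\sup J'$ within $J'$. Either $R(\alpha)\to r$ by continuity, or $\alpha\to\infty$ while $0\le R(\alpha)<r$. In both cases the last term of Eq.~\eqref{eq:scbound} vanishes, so $B^*_\TO(\rho;r)\le\sup_{\alpha>1}F(\alpha)$.

If $r\le D(\rho\|\tau)$, apply Eq.~\eqref{eq:scbound} with $\alpha=1$ at any rate $r'>D(\rho\|\tau)$. This gives $B^*_\TO(\rho;r)\le B^*_\TO(\rho;r')\le r'-D(\rho\|\tau)$. Hence $B^*_\TO(\rho;r)=0=F(1)\le\sup_{\alpha>1}F(\alpha)$, which completes the proof.
\end{proof}

\end{document}
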